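# The Price of Quasiconvexity in PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tight a PAC-Bayesian bound can be if it has few local minima. We allow every valid bound that depends on the sample losses of the posterior and on its KL divergence to the prior. For a large hypothesis space, the best quasiconvex bound on $n$ points is in the worst case only as tight as the PAC-Bayes-kl bound on $(2.31\ldots+o(1))\,n^{2/3}c^{1/3}$ points, where $c$ is the logarithmic confidence term. We find the corresponding rate and leading constant for every number $J$ of basins and every size $m$ of the hypothesis space, whenever the loss in tightness is large. Prediction suffers as well. Among objectives built from the empirical loss and the KL divergence that have at most $J$ basins, the best oracle inequality loses a factor of order $\min\{(\ln m)^{1/(4J)},n^{1/(4J+2)}\}$. Finally, we show that halving the update of $\lambda$ in alternating minimization of the PAC-Bayes-$\lambda$ bound gives a guarantee on every instance, at the cost of a factor of four in sample size. No milder constant damping has a bounded cost.

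## 1. Introduction

PAC-Bayesian bounds certify the expected loss of a hypothesis drawn from a posterior distribution $\rho$. They hold for all posteriors at once, so they can also serve as training objectives. The two uses call for different properties. The PAC-Bayes-kl bound (Seeger, 2002; Maurer, 2004) is tight, but not convex in $\rho$. The bound of Catoni (2007) is easy to minimize, but its trade-off parameter has to be fixed in advance.

Thiemann, Igel, Wintenberger, and Seldin (2017) set out to have both properties. Their PAC-Bayes-$\lambda$ bound holds for all values of the trade-off parameter $\lambda$. They proved that under certain conditions it is strongly quasiconvex in $\lambda$, so that alternating minimization finds its global minimum. They also gave an instance with two local minima. That instance concerns one particular bound, and it leaves three possibilities for improvement:

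- Another bound might be about as tight and always quasiconvex. It could use a different relaxation, more parameters, or further statistics, such as the empirical variance.
- A quasiconvex objective might be a loose bound, or no bound at all, and still have a minimizer that predicts well.
- Alternating minimization might return a good posterior even when quasiconvexity fails.

We rule out the first possibility and compute by how much it fails. We measure tightness by the factor $\kappa$ by which the sample size in the PAC-Bayes-kl bound has to be reduced before the bound under study is at least as good. For large hypothesis spaces and bounds with at most $J$ basins, the best factor is

$$\kappa\sim\frac14\left(\frac{5.18\ldots\,n}{\ln(2\sqrt n/\delta)}\right)^{1/(2J+1)},$$

whenever the right hand side tends to infinity. The lower bound makes no assumption on the formula of the bound or on how it was proved. It also shows that a constant $\kappa$ requires of order $\ln n$ basins.

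The mechanism can be seen with two hypotheses. Moving posterior mass $w$ to a good hypothesis with tiny prior mass changes both the empirical loss and the KL divergence almost linearly in $w$. The bound cannot tell whether the divergence was spent on this hypothesis or on overfitting with the remaining mass. Validity therefore forces a penalty that grows like $\sqrt w$, and the penalty creates a barrier between the two hypotheses.

We rule out the second possibility for objectives built from the empirical loss and the KL divergence, with upper and lower bounds that match up to absolute constants. The third possibility fails for the original algorithm, but holds up to a factor of four in sample size once the update of $\lambda$ is halved.

Sahu and Hemachandra (2019) studied the shapes of several specific bounds and suggested that the Pinsker relaxation of PAC-Bayes-kl might be quasiconvex. Foong et al. (2021) proved limits on the tightness of the standard proof technique, without constraints on shape. Zhu et al. (2026) analyzed overfitting and underfitting of a linear trade-off between the empirical loss and the KL divergence. We know of no earlier lower bound that holds for all bounds of a given shape.

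We collect definitions in Section 2, prove the lower bound in Section 3, and construct a matching bound in Section 4. Section 5 treats the expected loss of minimizers, and Section 6 treats alternating minimization.

## 2. A Brief Review of PAC-Bayesian Bounds and Their Shapes

#### Notations

A *problem* consists of a data distribution, a loss with values in $[0,1]$, and a list $\mathcal H$ of $m\ge3$ hypotheses. The prior $\pi$ is uniform, except in Section 6. Hypotheses may coincide on the support of the data, so a group of equal hypotheses acts as one hypothesis with a larger prior mass. The sample consists of $n$ i.i.d. points.

We write $L(h)$ and $\hat L(h)$ for the expected and empirical losses of $h$, and $L(\rho)$ and $\hat L(\rho)$ for their averages under $\rho$. The KL divergence between Bernoulli distributions is denoted by $\mathrm{kl}(p\|v)$. We take $\delta\in(0,1/2]$ and put

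$$K(\rho)=\mathrm{KL}(\rho\|\pi),\qquad c=\ln\frac{2\sqrt n}{\delta},\qquad C(\rho)=K(\rho)+c .$$

#### Change of Measure Inequality

For any two distributions $\rho,\pi$ and any bounded function $f$,

$$\mathbb E_\rho[f]\le \mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi[e^f]\tag{1}$$

(Donsker and Varadhan, 1975). Suppose that the space is split into $q$ groups, with masses $\pi_i$ under $\pi$ and $w_i$ under $\rho$. Taking $f=\ln(1/\pi_i)$ on group $i$ gives

$$\sum_i w_i\ln\frac1{\pi_i}\le \mathrm{KL}(\rho\|\pi)+\ln q.\tag{2}$$

#### PAC-Bayes-kl and PAC-Bayes-$\lambda$ Inequalities

The PAC-Bayes-kl inequality states that, with probability at least $1-\delta$, all $\rho$ satisfy $n\,\mathrm{kl}(\hat L(\rho)\|L(\rho))\le C(\rho)$ (Seeger, 2002; Maurer, 2004). Define

$$U_\kappa(\rho)=\max\Big\{v\in[\hat L(\rho),1]:\ \mathrm{kl}(\hat L(\rho)\|v)\le \frac{C(\rho)}{n/\kappa}\Big\},$$

$$F_\kappa(\rho)=\min_{0<\lambda<2}\left\{\frac{\hat L(\rho)}{1-\lambda/2}+\frac{C(\rho)}{\lambda(1-\lambda/2)\,n/\kappa}\right\}.$$

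Then $U_1$ is the PAC-Bayes-kl bound, and $F_1$ is the PAC-Bayes-$\lambda$ bound at its best $\lambda$. A larger $\kappa$ corresponds to a smaller sample, with the logarithmic term unchanged. Multiplying by $1-\lambda/2$ and optimizing over $\lambda$ shows that for $v>0$

$$F_\kappa(\rho)\le v\iff \hat L(\rho)+\sqrt{2\kappa vC(\rho)/n}\le v,\tag{3}$$

with equality on one side exactly when there is equality on the other.

We use the following estimates, which are verified in Appendix A.

**Lemma 1.** *Let $0\le p<v\le0.9$. Put $s=\sqrt{nv/(1-v)}$, $z=(1-p/v)s$, and $I=n\,\mathrm{kl}(p\|v)$. Then*

$$\frac{z^2}{2(1+9z/s)}\le I\le\frac{z^2}{2(1-z/s)}\qquad\text{and}\qquad I\le n(e^{I/n}-1)\le z^2 .$$

#### KL-Based Bounds

Each hypothesis has a vector of $n$ losses on the sample. Let $\mu_\rho$ be the distribution of this vector when $h\sim\rho$. A *KL-based bound* is any function of the form

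$$B(\rho)=B(\mu_\rho,K(\rho)).$$

It may depend on $n$, $m$, and $\delta$, and it need not be continuous or monotone. The class contains $U_1$ and $F_1$. It also contains the bounds of McAllester (2003), Catoni (2007), Tolstikhin and Seldin (2013), and Wu and Seldin (2022), applied to the loss with a fixed prior.

The bound is *valid* if on every problem, with probability at least $1-\delta$, all $\rho$ satisfy $L(\rho)\le B(\rho)$. It is *$\kappa$-tight* if

$$B(\rho)\le U_\kappa(\rho)\quad\text{whenever}\quad U_\kappa(\rho)\le0.9 .$$

The cutoff excuses the bound from competing with nearly vacuous values. For example, $F_1$ is $20$-tight, by (3) and the inequality $I\le z^2$.

#### Basins

A *basin* of a function $B$ is a connected component of a nonempty set $\{\rho:B(\rho)<v\}$. The *number of basins* is the largest number of pairwise disjoint basins, where the level $v$ may differ between basins. If $B$ is continuous, every basin contains a local minimum. A function is *quasiconvex* if its sublevel sets are convex.

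**Lemma 2.** *(a) A minimum of $J$ quasiconvex functions has at most $J$ basins.*

*(b) Let $B(\rho)=\inf_\lambda\mathcal F(\rho,\lambda)$, where $\lambda$ ranges over a convex subset of $\mathbb R^d$ and $\mathcal F$ is quasiconvex in $\rho$ and continuous in $\lambda$. If $\mathcal F(\lambda)=\inf_\rho\mathcal F(\rho,\lambda)$ is quasiconvex, then $B$ has one basin.*

By part (b), a lower bound for one basin applies both to jointly convex bounds and to bounds that are quasiconvex in the sense of Thiemann et al. (2017).

**Proof.** (a) Every basin contains a nonempty strict sublevel set of one of the $J$ functions. Two sublevel sets of the same function are nested, so they cannot lie in disjoint basins.

(b) The set $\{B<v\}$ is the union of the convex sets $S_\lambda=\{\rho:\mathcal F(\rho,\lambda)<v\}$ over the convex set $\{\lambda:\mathcal F(\lambda)<v\}$. By continuity, a point of $S_\lambda$ lies in $S_{\lambda'}$ for all $\lambda'$ near $\lambda$. The component of $\{B<v\}$ containing $S_\lambda$ is therefore locally constant in $\lambda$, and hence constant. Thus the sets $\{B<v\}$ are connected, and they are nested. ∎

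## 3. A Lower Bound on the Price of Few Basins

Let

$$\Psi(y)=\max_{0<x\le y}\frac{x^2}{e^x-1}.$$

For an integer $J\ge1$ we define $\kappa^*$ as the unique positive solution of

$$(4\kappa^*)^{2J+1}=\frac{8n}{c}\,\Psi\Big(\frac{\kappa^*\ln m}{n}\Big).\tag{4}$$

In this section and the next, asymptotic notation refers to $\kappa^*\to\infty$ and is uniform in $n,m,\delta$, and $J$. Implicit constants may depend on a fixed number $\theta\in(1/2,1)$, which should be thought of as close to 1.

Appendix A verifies the following facts. The maximizer in the definition of $\Psi$ is at most $1.6$. We have $\Psi(ay)\le a\Psi(y)$ for $a\ge1$. As $\kappa^*\to\infty$,

$$c\to\infty,\qquad c=o(\ln m),\qquad\text{and eventually}\quad 4(J+1)\le e^c.\tag{5}$$

**Theorem 3 (Lower Bound).** *Fix $\theta\in(1/2,1)$. For all sufficiently large $\kappa^*$ there is a problem with the zero-one loss on which each valid, $\theta^3\kappa^*$-tight, KL-based bound has at least $J+1$ basins with probability $1-o(1)$.*

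The problem does not depend on the bound, and it uses only $J+1$ distinct threshold classifiers. Tightness pushes the bound below a level $v$ at each of them. Validity keeps it at or above $v$ on $J$ surfaces that separate them. The latter step adapts the random covering argument of rate-distortion theory (Cover and Thomas, 2006).

**Proof.** *Parameters.* Let $\kappa=\theta^3\kappa^*$, and let $y$ attain the maximum in $\Psi(\kappa\ln m/n)$. Put $v=1-e^{-y}<0.8$ and $s=\sqrt{nv/(1-v)}=\sqrt{n(e^y-1)}$. Starting from $j=J$, define

$$z_J=s,\qquad \beta_J=\frac{\theta ny}{\kappa s},\qquad z_{j-1}=\frac{\theta\beta_j}2\ \ (1\le j\le J),\qquad \beta_j=\frac{\theta z_j}{2\kappa}\ \ (1\le j<J).$$

Let $k_0=0$, and for $j\ge1$ let $k_j=\beta_jz_j$ and $t_j=\beta_j^2/2$.

The recursion gives $z_0=2\big(\theta^2/(4\kappa)\big)^J\,ny/s$. By (4),

$$(ny/s)^2=n\Psi(\kappa\ln m/n)\ge\theta^3n\Psi(\kappa^*\ln m/n)=\theta^{-6J}(4\kappa)^{2J+1}c/8 .$$

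Consequently,

$$\frac{\theta z_0^2}{2\kappa}\ge\theta^{1-2J}c\ge c.\tag{6}$$

Since $ny\le s^2$, we have $\beta_j\le z_j/\kappa$ for every $j\ge1$. Hence $z_{j-1}\le z_j/\kappa$, and the $\beta_j$ increase with $j$. Using also (6) and $t_j=2z_{j-1}^2/\theta^2$, we see that each term of the sequence

$$c,\ t_1,\ k_1,\ t_2,\ k_2,\ \dots,\ t_J,\ k_J\tag{7}$$

is at least $\kappa$ times the previous one. The last term satisfies $k_J=\theta ny/\kappa\le\ln m$.

*The problem.* The input has the uniform distribution $P$ on $(0,1]$, and the label is always $0$. For $0\le j\le J$ let

$$h_j(x)=\mathbb 1\{x\le v(1-z_j/s)\},$$

so that $L(h_j)=v(1-z_j/s)$. For $j\ge1$, group $j$ consists of $\lfloor me^{-k_j}\rfloor$ copies of $h_j$. The remaining hypotheses, of which there are at least $m/2$, are copies of $h_0$ and form group $0$. The uniform distribution $\rho_j$ on group $j$ satisfies

$$k_j\le K(\rho_j)\le k_j+\ln2.\tag{8}$$

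*The bound is below $v$ at every $\rho_j$.* For $j<J$, the variable $(1-\hat L(h_j)/v)s$ has mean $z_j$ and variance at most $1/(1-v)\le5$. By Chebyshev's inequality it is within $\sqrt{z_j}$ of $z_j$ for all $j<J$, except with probability $\sum_j5/z_j=o(1)$. On this event $\hat L(h_j)<v$. Since $z_j\le s/\kappa$, Lemma 1 gives

$$n\,\mathrm{kl}(\hat L(h_j)\|v)\ge(1-o(1))\,z_j^2/2 .$$

On the other hand, (5)–(8) give $\kappa C(\rho_j)\le(\theta+o(1))z_j^2/2$.

For $j=J$ we have $\hat L(h_J)=0$ and $n\,\mathrm{kl}(0\|v)=ny$, whereas $\kappa C(\rho_J)=(\theta+o(1))ny$. Thus $U_\kappa(\rho_j)<v$ for every $j$, and tightness implies $B(\rho_j)<v$.

*A consequence of validity.* Fix $j\in\{1,\dots,J\}$ and write $t=t_j$. Let

$$\phi=\frac{3+\theta}4,\qquad p=L(h_{j-1}),\qquad p'=p+\frac{\phi\beta_jv}{s}.$$

Let $P'$ give mass $p'$ to $(0,p]$ and mass $1-p'$ to $(p,1]$, uniformly on each interval. Write $L'$ for expected loss under $P'$.

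For a probability vector $w=(w_0,\dots,w_J)$, let $\mu_w$ be the distribution of the loss vector of $h_i$ when $i\sim w$. Let $E$ be the set of samples for which some $w$ satisfies

$$B(\mu_w,t)<\sum_iw_iL'(h_i).$$

This set is measurable, because the loss vectors take finitely many values. We claim that $P^n(E)=O(1/t)$.

Consider an auxiliary problem whose input has $N=\lfloor e^t/(2J+2)\rfloor$ independent coordinates, each with distribution $P'$. By (5), $N\ge e^{t-c}$. Split the $m$ hypotheses into $N(J+1)$ groups, each of size at least $m/(2N(J+1))$. The hypotheses in group $(r,i)$ apply $h_i$ to coordinate $r$.

Fix $r$ and $w$, and consider the posteriors that give mass $w_i$ to group $(r,i)$ for each $i$. Spreading the mass evenly within the groups gives divergence at most $\ln(2N(J+1))\le t$. Concentrating it on one member of each group gives divergence at least $\ln m-\ln(J+1)\ge t$. By continuity, one of these posteriors has divergence exactly $t$.

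It follows that $B$ is violated on the auxiliary problem as soon as the sample of one coordinate lies in $E$. Validity gives $(1-P'^n(E))^N\ge1/2$, and so $P'^n(E)\le1/N$.

We now pass from $P'$ to $P$. Since $\beta_j\le s/\kappa$, both $p$ and $p'$ equal $(1+o(1))v$. Under $P^n$, the log-likelihood ratio $\ln(dP^n/dP'^n)$ therefore has mean and variance

$$n\,\mathrm{kl}(p\|p')=(\phi^2+o(1))\,t,\qquad np(1-p)\ln^2\frac{p'(1-p)}{p(1-p')}=O(t).$$

By Chebyshev's inequality it exceeds $\phi t$ with probability $O(1/t)$. Hence

$$P^n(E)\le O(1/t)+e^{\phi t}P'^n(E)\le O(1/t)+e^{c-(1-\phi)t}=O(1/t),$$

as claimed.

*The bound is at least $v$ wherever $K(\rho)=t_j$.* Let $w$ be the vector of group masses of such a posterior in the original problem. By (2), $\sum_iw_ik_i\le(1+o(1))t_j$. For $i\ge j$ we have $k_i\ge\kappa t_j$ and $k_i\ge\beta_jz_i$. Therefore

$$\sum_{i\ge j}w_i=o(1),\qquad\sum_{i\ge j}w_iz_i\le(1+o(1))\frac{\beta_j}2 .$$

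Moreover, $L'(h_i)\ge p'$ for $i<j$, and $L'(h_i)\ge L(h_i)$ for $i\ge j$. Together these facts give

$$\sum_iw_iL'(h_i)-v\ \ge\ \frac vs\Big((\phi\beta_j-z_{j-1})\sum_{i<j}w_i-\sum_{i\ge j}w_iz_i\Big)\ \ge\ \frac{v\beta_j}s\Big(\phi-\frac\theta2-\frac12-o(1)\Big)>0 .$$

So for samples outside $E$ we have $B(\rho)\ge v$ whenever $K(\rho)=t_j$.

Since $\sum_j1/t_j=o(1)$, this holds for all $j$ at once with probability $1-o(1)$. The function $K$ is continuous, and by (7) and (8) the values $t_j$ separate the values $K(\rho_j)$. Hence $\rho_0,\dots,\rho_J$ lie in different components of $\{B<v\}$. ∎

## 4. Construction of a Matching Bound

We now show that the constant in Theorem 3 cannot be improved.

**Theorem 4 (Matching Bound).** *Fix $\theta\in(1/2,1)$. For all sufficiently large $\kappa^*$ there is a valid, $\theta^{-3}\kappa^*$-tight bound that depends only on $\hat L(\rho)$ and $K(\rho)$ and is a minimum of $J$ quasiconvex functions of $\rho$. In particular, it has at most $J$ basins on every sample.*

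The construction uses two familiar ideas. The function $\mathrm{kl}(\cdot\|v)$ is an envelope of linear functions (Catoni, 2007; Germain et al., 2009), and their slopes can be taken from a geometric grid (Seldin et al., 2012). To reach the exact constant we let the grid move with the level $v$, in a way that keeps the sublevel sets nested.

**Proof.** Let $\kappa=\theta^{-3}\kappa^*$ and $\varepsilon=(1-\theta)/2$. With $s=s(v)$ as in Lemma 1, put

$$a_j=\sqrt{8\theta^3\kappa c}\,(4\theta^3\kappa)^{j-1},\qquad b_j=b_j(v)=\min\{a_j,\ \varepsilon s/5\},\qquad 1\le j\le J.$$

Let $B_j(\rho)$ be the smallest $v\in(0,0.9]$ for which $z=(1-\hat L(\rho)/v)s$ satisfies

$$(1-\varepsilon)z\ \ge\ \frac{C(\rho)}{b_j}+\frac{b_j}2.\tag{9}$$

If there is no such $v$, let $B_j(\rho)=1$. The bound is $B=\min_jB_j$.

*Shape.* Divide (9) by $s$. The left hand side is then nondecreasing in $v$. The right hand side is nonincreasing, because $b_js$ increases and $b_j/s$ does not increase. For $v\le0.9$, the set $\{B_j\le v\}$ is therefore exactly the set defined by (9). It is convex, since $z$ is affine in $\rho$ and $C$ is convex. Thus $B_j$ is quasiconvex.

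*Validity.* Suppose that (9) holds. Then $\hat L(\rho)<v$. Let $I=n\,\mathrm{kl}(\hat L(\rho)\|v)$. Lemma 1, the arithmetic-geometric mean inequality, and $b_j\le\varepsilon s/5$ give

$$I\ge b_jz-\frac{b_j^2}2\Big(1+\frac{9z}s\Big)\ge(1-\varepsilon)b_jz-\frac{b_j^2}2\ge C(\rho).$$

Hence $B\ge U_1$, and $B$ is valid.

*Tightness.* Let $v=U_\kappa(\rho)\le0.9$, so that $I=\kappa C(\rho)$. We have to find an index $j$ for which (9) holds at this $v$. It suffices that

$$\text{(i)}\quad b_j\le2\theta z\qquad\text{and}\qquad\text{(ii)}\quad I/z\le\theta\kappa b_j .$$

Indeed, if $b_j\le2\varepsilon z$, then (ii) bounds the right hand side of (9) by $\theta z+\varepsilon z=(1-\varepsilon)z$. If $b_j>2\varepsilon z$, then $I\le z^2$ and (i) bound it by $z/(2\varepsilon\kappa)+\theta z$, which is at most $(1-\varepsilon)z$ for large $\kappa$.

If (i) fails for an index $j$, then $z<b_j\le\varepsilon s$. Lemma 1 then gives $I\le z^2/(2\theta)$, and so

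$$I<\frac{b_j^2}{8\theta^3},\qquad\frac Iz<\frac{b_j}{4\theta^2}.\tag{10}$$

For $j=1$ the first inequality would give $I<\kappa c$, which is false. We may therefore let $j$ be the largest index satisfying (i). We check (ii) in three cases.

- If $j<J$, apply the second inequality in (10) to $j+1$, and use $b_{j+1}\le4\theta^3\kappa b_j$.
- If $j=J$ and $b_J=\varepsilon s/5$, then $I/z\le z\le s\le\theta\kappa b_J$ for large $\kappa$.
- If $j=J$ and $b_J=a_J$, note that $I\le\kappa(\ln m+c)\le\theta^{-4}\kappa^*\ln m$ by (5). Lemma 1 and (4) then give

$$\Big(\frac Iz\Big)^2\le n\,\frac{(I/n)^2}{e^{I/n}-1}\le\theta^{-4}n\Psi\Big(\frac{\kappa^*\ln m}n\Big)=\theta^{6J-1}(4\kappa)^{2J+1}\frac c8=(\theta\kappa a_J)^2 .$$

In each case (ii) holds. ∎

Let $\kappa_J$ be the infimum of all $\kappa$ for which some valid, $\kappa$-tight, KL-based bound has at most $J$ basins on every sample. Letting $\theta\to1$ in Theorems 3 and 4 and solving (4) gives our main result.

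**Corollary 5 (Price of $J$ Basins).** *As $\kappa^*\to\infty$ we have $\kappa_J\sim\kappa^*$. In particular,*

$$\kappa_J\sim\frac14\Big(\frac{2\ln m}c\Big)^{\frac1{2J}}\quad\text{if }\kappa^*\ln m=o(n),\qquad\quad\kappa_J\sim\frac14\Big(\frac{8\Psi(\infty)\,n}c\Big)^{\frac1{2J+1}}\quad\text{if }\kappa^*\ln m\ge1.6\,n,$$

*where $8\Psi(\infty)=5.18\ldots$.*

For $J=1$ the second case gives $n/\kappa_1\sim2.31\ldots\,n^{2/3}c^{1/3}$.

The results also cover bounds of constant tightness. Put $R=\min\{n,\ln m\}/c$. For $R\ge1$ we have $4\kappa^*\ge R^{1/(2J+1)}$ (Appendix A). Since Theorem 3 is uniform in $J$, every valid KL-based bound with constant $\kappa$ has $\Omega(\ln R)$ basins on some problem. In contrast, $\kappa^*$ stays bounded when $m$ is polynomial in $n$, which is the regime of the experiments of Thiemann et al. (2017).

The restriction to KL-based bounds is necessary. Since $L(\rho)$ is linear in $\rho$, the convex envelope of $U_1$ over the simplex is valid, convex, and $1$-tight. Theorem 3 shows that in general it cannot be expressed through $\mu_\rho$ and $K(\rho)$.

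## 5. Expected Loss of the Minimizer

In this section we drop validity and ask only that minimizers predict well. An *objective* is a continuous function $O(p,k)$ on $[0,1]\times[0,\ln m]$ that is nondecreasing in both arguments. It may depend on $n$ and $m$. We write $O(\rho)=O(\hat L(\rho),K(\rho))$.

The objective has *oracle factor* $\alpha\ge1$ if on every problem, with probability at least $3/4$, every global minimizer $\hat\rho$ satisfies

$$L(\hat\rho)\le L(\rho)+\alpha\sqrt{\frac{K(\rho)+1}n}\qquad\text{for all }\rho.\tag{11}$$

**Theorem 6 (Oracle Inequality with $J$ Basins).** *For any $n,J\ge1$ and $m\ge3$, let*

$$A=\min\big\{(\ln m)^{1/(4J)},\ n^{1/(4J+2)}\big\}.$$

*Some objective with at most $J$ basins on every sample has oracle factor $6A$. No such objective has an oracle factor $\alpha\le10^{-4}A$.*

Thus, on large hypothesis spaces, one basin costs a factor of order $n^{1/6}$ in (11). A constant oracle factor requires of order $\ln\min\{n,\ln m\}$ basins. We have not optimized the constants.

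The Pinsker relaxation $\hat L(\rho)+\sqrt{C(\rho)/(2n)}$ has oracle factor $\sqrt{2c}$ for $\delta\le1/4$, by the PAC-Bayes-kl inequality. The theorem therefore also shows that the quasiconvexity suggested by Sahu and Hemachandra (2019) does not hold in general.

We first show that an objective which neither underfits nor overfits must rank certain points in a fixed order. The test for overfitting uses many independent poor hypotheses, as do Grünwald and Langford (2007). We call $\sqrt n\,(1/2-p)$ the *gain* of a loss value $p$, and write

$$O[g,k]=O(1/2-g/\sqrt n,\ k).$$

**Lemma 7.** *Let $O$ have oracle factor $\alpha$. Let $1\le k\le\frac14\ln m$, and suppose that $g=40\alpha\sqrt k\le\sqrt n/2$. Then:*

*(a) $O[g,k]<O[\sqrt k,1]$.*

*(b) $O[g,k]<O[\sqrt t/32,\,t]$ whenever $(160\alpha)^2k\le t\le\min\{n,\ln m\}$.*

**Proof.** Let $G$ be a group of $\lfloor me^{-4k}\rfloor$ hypotheses with a common constant loss. The uniform distribution on $G$ has $K+1\le6k$. By (11), the expected gain of a minimizer falls short of the gain of $G$ by at most $2.5\alpha\sqrt k$. By (2), every posterior with $\rho(G)\ge1/2$ has $K(\rho)\ge2k-\ln2\ge k$.

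(a) Give $G$ gain $g$, and give all other hypotheses a constant loss with gain $\sqrt k$. Every minimizer then has $\hat\rho(G)\ge1/2$, so $O(\hat\rho)\ge O[g,k]$. The uniform distribution outside $G$ is not a minimizer, and its value is at most $O[\sqrt k,1]$.

(b) Give $G$ gain $0$. Split the other hypotheses into $N=\lfloor e^t/4\rfloor$ groups, each of size at least $me^{-t}$. A data point consists of independent uniform signs $\xi_1,\dots,\xi_N$, and the loss of group $i$ is

$$\frac12+\frac1{32}\sqrt{\frac tn}-\frac{\xi_i}4 .$$

Let $R_i$ be the sum of $\xi_i$ over the sample, divided by $\sqrt n$. Group $i$ has expected gain $-\sqrt t/32$ and empirical gain $R_i/4-\sqrt t/32$.

We have $\Pr(R_i\ge\sqrt t/4)\ge e^{-t/2}/4$. To see this, change the mean of the signs to $\sqrt{t/n}/2$. The event then has probability at least $1/2$ by Chebyshev's inequality, and the new distribution of the $n$ signs has divergence at most $t/4$ from the old one. Applying (2) to the event and its complement gives the estimate.

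Hoeffding's inequality gives $\Pr(R_i>2\sqrt t)\le e^{-2t}$. Since $t\ge160^2$, it follows that $\sqrt t/4\le\max_iR_i\le2\sqrt t$ with probability greater than $1/2$. Fix a sample on which this event and (11) both hold.

A minimizer puts mass $w\le80\alpha\sqrt{k/t}\le1/2$ outside $G$. Its empirical gain is at most $w\sqrt t/2\le g$, so $O(\hat\rho)\ge O[g,k]$. The uniform distribution on the group with the largest $R_i$ is not a minimizer, and its value is at most $O[\sqrt t/32,t]$. ∎

**Proof of Theorem 6.** *Lower bound.* Suppose that $O$ has oracle factor $\alpha\le10^{-4}A$. Put

$$D=6400\alpha,\qquad k_j=D^{4j},\qquad t_j=D^{4j-2},\qquad g_j=40\alpha\sqrt{k_j}.$$

Since $D\le0.64A$, we have $4k_J\le\ln m$ and $g_J\le\sqrt n/2$. Lemma 7 therefore applies to each of $k_0,\dots,k_J$, and part (b) applies with $(k,t)=(k_{j-1},t_j)$ for $1\le j\le J$.

For $1\le j\le J$, let group $j$ contain $\lceil me^{-k_j}\rceil$ hypotheses, and let group $0$ contain the rest. Give group $j$ a constant loss with gain $g_j$. The uniform distribution $\rho_j$ on group $j$ satisfies $k_j-1\le K(\rho_j)\le k_j$.

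Let $1\le j\le J$, and let $\rho$ have group masses $w_i$ and $K(\rho)=t_j$. By (1),

$$\frac12\sum_{i\ge1}w_ik_i\le t_j+\ln\Big(1+2\sum_{i\ge1}e^{-k_i/2}\Big)\le2t_j .$$

The gain of $\rho$ is thus at most

$$g_{j-1}+\frac{40\alpha}{\sqrt{k_j}}\sum_{i\ge j}w_ik_i\le\frac{200\alpha\sqrt{t_j}}D=\frac{\sqrt{t_j}}{32}.$$

Hence $O(\rho)\ge H_j$, where $H_j=O[\sqrt{t_j}/32,\,t_j]$.

Lemma 7(b) gives $O(\rho_{j-1})<H_j$. Lemma 7(a) gives $O(\rho_j)<O[\sqrt{k_j},1]\le H_j$. Set $H_0=H_{J+1}=\infty$. For each $0\le j\le J$, take the component of $\{O<\min(H_j,H_{j+1})\}$ that contains $\rho_j$. It cannot meet the surfaces $\{K=t_i\}$ adjacent to $\rho_j$. These $J+1$ basins are therefore disjoint.

*Upper bound.* Take $O(p,k)=p+\Gamma(k)/\sqrt n$, where

$$\Gamma(k)=\min_{1\le j\le J}\Big\{\frac{k+1}{A^{2j-1}}+A^{2j-1}\Big\}\ \ge\ 2\sqrt{k+1}.$$

This is a minimum of $J$ convex functions of $\rho$, so it has at most $J$ basins.

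Integrating Hoeffding's inequality gives $\mathbb E\,e^{n(L(h)-\hat L(h))^2}\le3$. By Markov's inequality, (1), and Jensen's inequality, with probability at least $3/4$ all $\rho$ satisfy

$$\sqrt n\,|L(\rho)-\hat L(\rho)|\le\sqrt{K(\rho)+\ln12}\le\Gamma(K(\rho)).$$

On this event $L(\hat\rho)\le O(\hat\rho)\le O(\rho)\le L(\rho)+2\Gamma(K(\rho))/\sqrt n$.

Let $u=\sqrt{K(\rho)+1}$. If $u\le\sqrt2A^{2J}$, choosing the nearest grid point on the logarithmic scale gives $\Gamma(K(\rho))\le3Au$, and (11) holds with $\alpha=6A$. Otherwise $A^{4J}<\ln m$, because $u^2\le2\ln m$. In that case $A^{2J+1}=\sqrt n$, so $Au\ge\sqrt n$ and (11) is trivial. ∎

## 6. Alternating Minimization without Quasiconvexity

The preceding sections show that several basins are unavoidable. We now ask whether alternating minimization can cope with them. In this section $\pi$ is any prior on a finite hypothesis space.

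The updates of Thiemann et al. (2017) are

$$\rho_\lambda(h)\propto\pi(h)e^{-n\lambda\hat L(h)},\qquad\lambda^*(\rho)=\frac2{1+\sqrt{1+2n\hat L(\rho)/C(\rho)}}=\sqrt{\frac{2C(\rho)}{nF_1(\rho)}}.$$

We introduce a damping factor $\tau\in(0,1]$ and iterate

$$\lambda_{i+1}=T(\lambda_i),\qquad T(\lambda)=\tau\lambda^*(\rho_\lambda).$$

The original algorithm has $\tau=1$. As $\lambda$ grows, $\hat L(\rho_\lambda)$ does not increase and $K(\rho_\lambda)$ does not decrease. So $T$ is continuous and nondecreasing, with values in $[T(0),\tau]$ and $T(0)>0$. The iterates therefore converge monotonically to a fixed point $\hat\lambda$. We write $\hat\rho=\rho_{\hat\lambda}$.

**Theorem 8 (Critical Damping).**

*(a) If $\tau=1/2$ and $\lambda_0=1$, then for every prior and all empirical losses*

$$F_1(\hat\rho)\le\min_\rho F_4(\rho).$$

*(b) For every $\tau\in(1/2,1]$ there is $\gamma>0$ with the following property. If $n/c$ is sufficiently large, then for every $\lambda_0\ge0$ there are a prior on two hypotheses and empirical losses for which*

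$$F_1(\hat\rho)>\min_\rho F_\kappa(\rho),\qquad\kappa=\gamma\,(n/c)^{1/3}.$$

So from any fixed starting point the original algorithm can lose as much, in order, as a quasiconvex bound. The halved update always does at least as well as exact minimization with $n/4$ in place of $n$. It scans from complex posteriors to simple ones, in the spirit of Lepski (1990).

**Proof.** (a) Starting from $\lambda_0=1$, the limit $\hat\lambda$ is the largest fixed point, and $T(\lambda)\le\lambda$ for all $\lambda\ge\hat\lambda$. Define

$$G(\lambda)=\min_\rho\Big\{\hat L(\rho)+\frac{C(\rho)}{n\lambda}\Big\}=\frac{c-\ln\mathbb E_\pi[e^{-n\lambda\hat L(h)}]}{n\lambda}.$$

The minimum is attained at $\rho_\lambda$, and differentiation gives

$$G'(\lambda)=-\frac{C(\rho_\lambda)}{n\lambda^2}=-2F_1(\rho_\lambda)\Big(\frac{T(\lambda)}\lambda\Big)^2.\tag{12}$$

At the fixed point, $C(\hat\rho)/(n\hat\lambda)=\sqrt{2F_1(\hat\rho)C(\hat\rho)/n}$. By (3), this means that $G(\hat\lambda)=F_1(\hat\rho)$.

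Let $v=\min_\rho F_4(\rho)$ and $\Phi(\lambda)=G(\lambda)+2v\lambda$. Since $\min_{\lambda>0}\{C/(n\lambda)+2v\lambda\}=\sqrt{8vC/n}$, equation (3) shows that $\Phi(\nu)\le v$ for some $\nu>0$. If $\nu\le\hat\lambda$, then $G(\hat\lambda)\le G(\nu)\le v$, and we are done.

Suppose that $\nu>\hat\lambda$, and let $\lambda$ minimize $\Phi$ on $[\hat\lambda,\nu]$. Then $\Phi(\lambda)\le v$, so $F_1(\rho_\lambda)<F_4(\rho_\lambda)\le v$ by (3). Equation (12) gives

$$\Phi'(\lambda)\ge2\big(v-F_1(\rho_\lambda)\big)>0 .$$

A minimizer with positive derivative must be the left endpoint. Hence $G(\hat\lambda)\le\Phi(\hat\lambda)\le v$.

(b) Asymptotics now refer to $n/c\to\infty$. Let $\bar\lambda=(c/n)^{1/3}$, so that $\kappa=\gamma/\bar\lambda$. In both cases below, $\hat L(h_0)=1/2$ and $\pi(h_1)=e^{-k}$.

If $\lambda_0\le\bar\lambda$, take $k=n\bar\lambda$ and $\hat L(h_1)=0$. Then $\rho_{\bar\lambda}(h_1)=O(e^{-k/2})$, so $\hat L(\rho_{\bar\lambda})=1/2-o(1)$ and $K(\rho_{\bar\lambda})=o(1)$. It follows that $T(\bar\lambda)=O(\sqrt{c/n})<\bar\lambda$. By monotonicity $\hat\lambda\le\bar\lambda$, and so $F_1(\hat\rho)\ge1/2-o(1)$. The point mass on $h_1$ has $F_\kappa=2\kappa(k+c)/n=2\gamma+o(1)$, which is smaller if $\gamma\le1/5$.

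If $\lambda_0>\bar\lambda$, fix $b\in(1,2\tau)$ and take

$$u=\bar\lambda/b,\qquad k=nu^2,\qquad\hat L(h_1)=1/2-u/\sqrt b .$$

For $\lambda\ge\bar\lambda$, the posterior odds of $h_1$ are at least $e^{(\sqrt b-1)k}$. Since $c=o(k)$, we get $C(\rho_\lambda)=(1+o(1))k$ uniformly over these $\lambda$. Thus $T(\bar\lambda)=(2\tau+o(1))u>\bar\lambda$, which implies $\hat\lambda\ge\bar\lambda$. By (3),

$$F_1(\hat\rho)\ge\tfrac12+\big(1-b^{-1/2}-o(1)\big)u .$$

The point mass on $h_0$ has $F_\kappa=\frac12+(b\sqrt\gamma+o(1))u$. This is smaller once $b\sqrt\gamma<1-b^{-1/2}$. ∎

## 7. Conclusion

We have shown that no KL-based bound of comparable tightness can make the quasiconvexity guarantee of Thiemann et al. (2017) unconditional. On large hypothesis spaces, quasiconvexity reduces the effective sample size to order $n^{2/3}c^{1/3}$. We have determined the trade-off between tightness and the number of basins, including its leading constant, and have shown that the same exponents govern the expected loss of minimizers. The algorithmic guarantee can be made unconditional, up to a factor of four in sample size, by halving the update of $\lambda$.

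Our leading constant is exact when the price tends to infinity. Its exact value when the price stays bounded, for instance when $m$ is polynomial in $n$, remains open.

## Appendix A. Estimates of $\mathrm{kl}$ and $\Psi$

**Proof of Lemma 1.** We have $z^2=n(v-p)^2/(v(1-v))$. Taylor's theorem in the first argument gives

$$\mathrm{kl}(p\|v)=\frac{(v-p)^2}{2\xi(1-\xi)}\qquad\text{for some }\xi\in(p,v).$$

The first pair of inequalities follows from $p(1-v)\le\xi(1-\xi)\le v(1-p)$, together with

$$\frac pv=1-\frac zs,\qquad\frac{1-p}{1-v}=1+\frac v{1-v}\cdot\frac zs\le1+\frac{9z}s .$$

The second pair follows from $x\le e^x-1$ and Jensen's inequality:

$$\mathrm{kl}(p\|v)\le\ln\Big(\frac{p^2}v+\frac{(1-p)^2}{1-v}\Big)=\ln\Big(1+\frac{z^2}n\Big).\qquad∎$$

**Properties of $\Psi$ and $\kappa^*$.** Let $\psi(x)=x^2/(e^x-1)$. Its derivative has the sign of $2(1-e^{-x})-x$. So $\psi$ increases up to $x=1.593\ldots$, where it equals $0.6476\ldots$, and decreases afterwards.

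The ratio $\psi(x)/x$ is decreasing, tends to $1$ at zero, and exceeds $1/2$ at $x=1$. Therefore $\Psi(ay)\le a\Psi(y)$ for $a\ge1$, $\Psi(y)\sim y$ as $y\to0$, and

$$\tfrac12\min\{y,1\}\le\Psi(y)\le\min\{y,0.65\}.\tag{13}$$

After division by $\kappa^*$, the left hand side of (4) increases from $0$ to $\infty$, while the right hand side is positive and nonincreasing. Hence (4) has a unique positive solution.

The upper estimate in (13) gives

$$(4\kappa^*)^{2J}\le\frac{2\ln m}c,\qquad(4\kappa^*)^{2J+1}\le\frac{6n}c\le6n .$$

As $\kappa^*\to\infty$, the first inequality gives $c=o(\ln m)$. The second gives $n\to\infty$, and thus $c\to\infty$. For $\kappa^*\ge2$ it also gives $J+1\le8^J\le\sqrt n\le e^c/4$. This proves (5).

The lower estimate in (13) shows that either $(4\kappa^*)^{2J}\ge\ln m/c$ or $(4\kappa^*)^{2J+1}\ge4n/c$. In both cases $4\kappa^*\ge R^{1/(2J+1)}$, provided that $R=\min\{n,\ln m\}/c\ge1$.
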